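\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\logit}{{\rm logit}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the limits of inference near a null causal effect\\ in two-arm studies with non-compliance\\ and before-after binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how far inference near a null causal effect can be improved in Bartolucci's latent variable model for two-arm studies with non-compliance. The results are local and asymptotic. They assume a constant effect on compliers, known assignment probabilities, and boundedness and non-degeneracy conditions. The limit is set by an explicit quantity $J$, which can exceed the semiparametric information $I$ by an arbitrarily large factor. We prove that $J$ determines the largest power that a test can guarantee, and we construct a two-step test which attains it. We also show that efficient estimators are locally asymptotically inadmissible exactly when $J>I$. Their mean squared error at the null can then be reduced with no loss along any local sequence. The best reduction factor is $\exp\{-(1+o(1))J/(2I)\}$ as $J/I$ grows. Finally, we find the exact guaranteed power when a fraction of order $n^{-1/2}$ of the post-treatment responses may be missing through the latent variable. A fraction of this order suffices to remove the whole gain in power.
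\end{abstract}

\section{Introduction}
When a binary response is recorded before and after an intervention, conditional logistic regression removes the effect of unobserved characteristics of the subject. Bartolucci \cite{B07,B10} studied this method in randomized experiments where some subjects refuse the treatment. The parameter of interest is the subject-specific log-odds ratio $\delta$ of treatment over control among compliers. He proposed a corrected estimator of $\delta$, which is consistent when the control acts equally on compliers and never-takers, and used it to test whether $\delta=0$. The method was extended to non-compliance in both arms in \cite{BF}.

The aim of this paper is to establish the best that any method can do in this model near $\delta=0$. The bias of the corrected estimator is not an intrinsic obstacle, since $\delta$ is identified by the subtraction argument of \cite{IR} and \cite{Ab}. One would therefore expect the limit to be the semiparametric efficiency bound $1/I$. This is the established benchmark for the conditional logistic estimator \cite{Hahn}, for pretest-posttest studies \cite{DTL} and for effects on compliers \cite{Fr}.

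We show that this benchmark can be beaten, and by exactly how much. Randomization gives the latent variable the same distribution in the two arms. As a result, the difference between the arms which corresponds to a given $\delta$ is confined to a segment, and this segment shrinks to a point at $\delta=0$. The efficiency bound treats the segment as a whole line. Taking its endpoints into account leads to a second information number $J\ge I$. For a constant effect and known assignment probabilities, and under the regularity condition of Section 2, we obtain three results.
\begin{itemize}
\item The largest limiting power that a test of level $\gamma$ can guarantee against $\delta=h/\sqrt n$ is $\Phi(h\sqrt J-z_\gamma)$. One test attains it for all $h>0$, with no smoothness assumption on the effect of the covariates. The efficient Wald test has $I$ in place of $J$, and $J/I$ is unbounded even without covariates.
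\item If $J>I$, an explicit estimator has smaller limiting mean squared error than an efficient estimator along \emph{every} local sequence. If $J=I$, no improvement is possible. We find the sharp exponent, as $J/I\to\infty$, of the largest possible improvement at the null.
\item If a fraction $\kappa/\sqrt n$ of the second responses may be missing, under the mechanism assumed in \cite{B07}, then $J$ is replaced by an explicit $J_{\kappa/h}$. This equals $I$ once $\kappa/h$ exceeds a finite threshold.
\end{itemize}

The closest general theory is that of Rieder \cite{Ri}, who obtains power bounds for a simple null hypothesis when the tangent set is a convex cone. He shows that the optimal test may have limiting size one under the composite null, and leaves open whether anything can be gained when the level must hold there (Proposition 2.4 and Remark 2.6 of that paper). In the present model the whole gain survives. The use of a projection to construct a maximin contrast goes back to \cite{AT}, and testing in neighbourhoods of size $n^{-1/2}$ is classical in robust statistics \cite{Ri94}. Our description of the segment solves a small moment problem, of the kind used for the Rasch model in \cite{LCG} and to bound average effects in panel logit models in \cite{DDL}. There the unidentified moment prevents point identification of an average effect. Here it governs the precision attainable for an identified parameter.

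In Section 2 we state the model, and in Section 3 we describe it near a null effect. Tests and estimators are studied in Section 4 and missing responses in Section 5. Section 6 gives closed formulas and an example, and Section 7 concludes. The longer proofs are in the Appendix.

\section{The causal model}
We observe $n$ independent copies of $(V,Y_1,Z,X,Y_2)$. Here $V\in\mathbb R^l$ contains the covariates, $Y_1$ and $Y_2$ are the binary responses, and $Z$ and $X$ indicate the assigned and the received treatment. The latent variables are a subject effect $U$ and the compliance status $C$, equal to 1 for compliers and to 0 for never-takers. We assume:
\begin{itemize}
\item[A1:] $Z\ind(U,Y_1,C)\mid V$, the function $\xi(v)=\Pr(Z=1|v)$ is known, and $X=CZ$;
\item[A2:] $C\ind Y_1\mid(U,V)$ and $Y_2\ind(Y_1,Z)\mid(U,V,C,X)$;
\item[A3:] with $\lambda(u,v)=\logit\Pr(Y_1=1|u,v)$ and known vector functions $a_0,a_1$,
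\[
\logit\Pr(Y_2=1|u,v,c,x)=\lambda(u,v)+a_c(v)'\alpha-c(1-x)\delta .
\]
\end{itemize}
The distribution of $(U,V,C)$ and the function $\lambda$ are unrestricted. This is the model of \cite{B07} with a causal effect that does not depend on $v$. The specification used in the simulations and the application of that paper is $a_c=(1-c,c)'$, and its parameter $\beta$ equals $\alpha_2-\alpha_1-\delta$.

Given $V=v$, the observable distribution consists of three $2\times2$ tables:
\begin{align*}
g_{jk}&=\Pr(X=1,Y_1=j,Y_2=k\mid v,Z=1),\\
r_{jk}&=\Pr(X=0,Y_1=j,Y_2=k\mid v,Z=1),\\
f_{jk}&=\Pr(Y_1=j,Y_2=k\mid v,Z=0).
\end{align*}
We usually omit the argument $v$, and a subscript $+$ denotes summation. The table of the compliers under control is $g^*=f-r$, and $e^\delta=g_{01}g^*_{10}/(g_{10}g^*_{01})$. A central role is played by the transition probabilities of the treated compliers,
\[
q_0=g_{01}/g_{0+},\qquad q_1=g_{11}/g_{1+}.
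\]

Throughout, $P$ is a fixed distribution in the model with $\delta=0$, so that $f=g+r$, and $E$ denotes expectation under $P$. We require the following regularity condition.
\begin{itemize}
\item[R:] The functions $a_0,a_1$ are bounded and $E(a_0a_0'+a_1a_1')$ is non-singular. The quantities $\xi$, $1-\xi$, $g_{jk}$, $r_{jk}$ and the log-odds ratios of the tables $g$ and $r$ are bounded away from zero, uniformly in $v$.
\end{itemize}
The condition on the log-odds ratios says that the subject effect is not degenerate. We do not assume that $\beta=0$, or that $C$ is independent of $U$.

A \emph{local sequence} with \emph{drift} $h$ and \emph{score} $s$ is a sequence $P_n$ in the model such that $\sqrt n\,\delta_n\to h$, $\sqrt n(\alpha_n-\alpha)$ has a finite limit $\theta$, and
\[
\int\Big[\sqrt n\big(dP_n^{1/2}-dP^{1/2}\big)-\tfrac12 s\,dP^{1/2}\Big]^2\to0 .
\]
We use two standard facts \cite[Lemma 25.14 and Example 6.7]{vdV}. First, under $P$ the sample log-likelihood ratio is
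\begin{equation}\label{lan}
n^{-1/2}\textstyle\sum_i s_i-\frac12E(s^2)+o_p(1),
\end{equation}
so that the two sample distributions are contiguous. Second, for a bounded vector $S$ with $E(S)=0$, the sum $n^{-1/2}\sum_iS_i$ is asymptotically normal under $P_n$, with mean $E(sS)$ and variance $E(SS')$.

\section{Behavior of the model near a null effect}
\subsection{The tables compatible with a given effect}
For a non-zero finite measure $G$ on the real line, define the table
\[
Q_{jk}(G,\tau)=\int\frac{e^{j\lambda+k(\lambda+\tau)}}{(1+e^\lambda)(1+e^{\lambda+\tau})}\,dG(\lambda).
\]
With $G=\Pr(\lambda\in\cdot\,,C=1|v)$ and $\tau=a_1'\alpha$, we have $g=Q(G,\tau)$ and $g^*=Q(G,\tau-\delta)$. These two tables have the same row totals, so it is enough to compare their discordant cells.

\begin{lemma}\label{tables}
(i) If $g=Q(G,\tau)$ and $g^*=Q(G,\tau-\delta)$, then $g_{01}=e^\tau g_{10}$ and, for some $m\in[q_0,q_1]$,
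\begin{equation}\label{segment}
g^*_{01}=\frac{e^{-\delta}g_{01}}{1-m+me^{-\delta}},\qquad
g^*_{10}=\frac{g_{10}}{1-m+me^{-\delta}}.
\end{equation}
(ii) Conversely, let $g$ be a positive table with $g_{01}=e^\tau g_{10}$, let $q_0<m<q_1$, and let $\delta$ be real. There is a two-point measure $G$, depending continuously on $(g,m,\delta)$, such that $Q(G,\tau)=g$ and $g^*=Q(G,\tau-\delta)$ satisfies (\ref{segment}).
\end{lemma}

\begin{proof}
Let $F$ be the distribution of $\lambda$ given the configuration $(1,0)$, that is,
\begin{equation}\label{tilt}
dF=\frac{e^\lambda\,dG}{g_{10}(1+e^\lambda)(1+e^{\lambda+\tau})}.
\end{equation}
Put $\Omega=e^{\lambda+\tau-\delta}$ and $o_j=e^{-\delta}q_j/(1-q_j)$. The definition of $Q$ gives $g_{01}=e^\tau g_{10}$, $g^*_{01}=e^{\tau-\delta}g^*_{10}$ and
\[
E_F(\Omega)=o_1,\qquad E_F(\Omega^{-1})=\frac1{o_0},\qquad
\frac{g^*_{10}}{g_{10}}=e^\delta+(1-e^\delta)E_F\frac1{1+\Omega}.
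\]
Define $o$ and $m$ by $E_F[1/(1+\Omega)]=1/(1+o)$ and $o=e^{-\delta}m/(1-m)$. Then (\ref{segment}) holds. Since $1/(1+\Omega)$ is convex in $\Omega$ and concave in $1/\Omega$, Jensen's inequality gives $o_0\le o\le o_1$. This proves (i).

For (ii), define $o$ from $m$ as above and let
\[
\varpi=\frac{o_0(o_1-o)}{o-o_0}>0,\qquad \Pi(y)=y^2-(o_1+\varpi/o_0)y+\varpi .
\]
Since $\Pi(0)>0>\Pi(o_1)$, this polynomial has a positive root on each side of $o_1$. Let $F$ place $\Omega$ on these roots, with mean $o_1$. From $E_F[\Pi(\Omega)/\Omega]=0$ we get $E_F(\Omega^{-1})=1/o_0$. From $E_F[\Pi(\Omega)/(1+\Omega)]=0$ we get
\[
E_F\frac1{1+\Omega}=\frac{1+\varpi/o_0}{1+\varpi/o_0+o_1+\varpi}=\frac1{1+o}.
\]
Solving (\ref{tilt}) for $G$ gives the required measure.
\end{proof}

\subsection{The possible scores}
Let $D_{jk}$ be the indicator of $(Y_1,Y_2)=(j,k)$ and let $\zeta=(Z-\xi)/[\xi(1-\xi)]$. Using the tables of $P$, define the vector $\varphi$ with components
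\[
\varphi_1=\zeta\,\frac{D_{01}-f_{01}}{g_{01}},\qquad
\varphi_2=-\zeta\,\frac{D_{10}-f_{10}}{g_{10}},\qquad
\varphi_3=\zeta\,(Y_1-f_{1+}),
\]
\[
\varphi_4=\frac{Z(1-X)}{\xi}\Big(\frac{D_{01}}{r_{01}}-\frac{D_{10}}{r_{10}}\Big),\qquad
\varphi_5=\frac{ZX}{\xi}\Big(\frac{D_{01}}{g_{01}}-\frac{D_{10}}{g_{10}}\Big).
\]
The first three compare the arms. The last two are rescaled conditional logistic residuals in the treatment arm. We have $E(\varphi|V,Z)=0$.

The matrix $\Sigma(v)=E(\varphi\varphi'|v)$ is non-singular whenever the tables are positive. Indeed, consider a linear combination of the components which vanishes identically. Setting $Z=0$ shows that its first three coefficients are zero, and then so are the other two. By R and compactness, the eigenvalues of $\Sigma$ are bounded away from zero and infinity. We also let
\[
\mu(h,m,\theta)=\big(h(1-m),\;hm,\;0,\;a_0'\theta,\;a_1'\theta\big)' .
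\]

\begin{lemma}\label{scores}
(i) The score of any local sequence satisfies
\begin{equation}\label{cone}
E(s\varphi|V)=\mu(h,m,\theta)\quad\mbox{for a measurable $m(V)$ with $q_0\le m\le q_1$}.
\end{equation}
(ii) Conversely, let $s$ be bounded, with $E(s|V,Z)=0$, and let it satisfy (\ref{cone}) for some $h$ and $\theta$. Then there is a local sequence with $\delta_n=h/\sqrt n$, with the same distribution of $V$ as $P$, and with $dP_n/dP=1+s/\sqrt n+O(1/n)$ uniformly.
\end{lemma}
The proof is in Appendix A1.

\subsection{The information numbers}
For vector functions of $V$, let $\langle\mu,\tilde\mu\rangle=E(\mu'\Sigma^{-1}\tilde\mu)$, with norm $\|\cdot\|$. Put $b=2/(\sqrt{g_{01}}+\sqrt{g_{10}})^2$. For $0\le t\le\infty$, define
\begin{equation}\label{Jt}
J_t=\min\big\{\|\mu(1,m,\theta)\|^2:\ q_0-tb\le m\le q_1+tb\big\},
\qquad J=J_0,\quad I=J_\infty .
\end{equation}
The minimum is over vectors $\theta$ and square integrable functions $m(V)$. The intermediate values of $t$ are needed only for missing responses.

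This problem is simple to solve. For given $v$ and $\theta$, the integrand is a strictly convex quadratic in $m$. Its minimizer is an affine function of $\theta$ with bounded coefficients, truncated to the allowed interval. By R, the remaining criterion is strongly convex in $\theta$. The solution $\mu_t=\mu(1,m_t,\theta_t)$ is therefore unique and bounded, and $J_t\ge I>0$. By uniqueness, $J>I$ exactly when $m_\infty(V)$ falls outside $[q_0,q_1]$ with positive probability. Since $m_\infty$ is bounded and $b\ge1$, we have $J_t=I$ for all sufficiently large finite $t$.

Let $S_t=\mu_t'\Sigma^{-1}\varphi$, so that $E(S_t\varphi|V)=\mu_t$ and $E(S_t^2)=J_t$. The first-order conditions for (\ref{Jt}) are
\begin{equation}\label{foc}
\langle\mu(0,0,\theta),\mu_t\rangle=0,\qquad
\langle\mu(1,m,\theta),\mu_t\rangle\ge J_t
\end{equation}
for all $\theta$ and all feasible $m$, with equality when $t=\infty$. In particular $E(S_0S_\infty)=I$. By Lemma \ref{scores}(i), every local sequence satisfies
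\begin{equation}\label{slopes}
E(sS_\infty)=hI,\qquad E(sS_0)=hK\quad\mbox{for some }K\ge J .
\end{equation}

We can now see that $I$ is the usual semiparametric information. By (\ref{slopes}), $S_\infty/I$ is a gradient of $\delta$. Since $q_1-q_0$ is bounded away from zero, $m_\infty$ is an affine combination of two functions with values in $[q_0,q_1]$. By Lemma \ref{scores}(ii), $S_\infty$ then lies in the linear span of the scores. Hence $S_\infty/I$ is the efficient influence function, and no regular estimator has asymptotic variance below $1/I$ \cite[Theorem 25.20]{vdV}. As usual, an estimator $\tilde\delta$ is called \emph{efficient} at $P$ if, under $P$,
\[
\sqrt n\,\tilde\delta=n^{-1/2}\textstyle\sum_iS_{\infty,i}/I+o_p(1).
\]

\section{Optimal tests and improved estimators}
\subsection{A two-step statistic}
The sum of the $S_{t,i}$ can be reproduced without knowledge of $P$. Choose $n_1\to\infty$ with $n_1=o(n)$.
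\begin{enumerate}
\item \emph{Estimation of the weights.} Estimate $g$ and $r$ from the first $n_1$ subjects, by the local relative frequencies described in Appendix A2, and put $\hat f=\hat g+\hat r$. Substitute these tables in $\Sigma$, $b$, $q_0$ and $q_1$, interchanging the last two if they are out of order. Solve (\ref{Jt}) with the expectation replaced by the average over the covariates of the next $n_1$ subjects. This gives $\hat J_t$ and $\hat\theta_t$. Minimizing over $m$ at each $v$ then gives $\hat\mu_t(v)$ and the weights $\hat w=\hat\Sigma^{-1}\hat\mu_t$.
\item \emph{Computation of the statistic.} Let $\hat\alpha$ be the conditional logistic estimator from the treatment arm. Form $\hat\varphi$ from the estimated tables, but in its last two components replace $r_{01}$ by $\hat r_{10}e^{a_0'\hat\alpha}$ and $g_{01}$ by $\hat g_{10}e^{a_1'\hat\alpha}$. Let
\[
T_t=n^{-1/2}\sum_{i>2n_1}\hat w(V_i)'\hat\varphi_i .
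\]
\end{enumerate}

\begin{lemma}\label{feasible}
Under $P$, and hence along every local sequence, $\hat J_t\to J_t$ in probability and $T_t=n^{-1/2}\sum_{i=1}^nS_{t,i}+o_p(1)$.
\end{lemma}
The proof is in Appendix A2. In particular, $T_\infty/(\sqrt n\,\hat I)$ is efficient at $P$.

\subsection{The largest guaranteed power}
Let $\Phi$ be the standard normal distribution function. For $0<\gamma<1$, let $z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{power}
Let $P$ satisfy A1--A3 and R, with $\delta=0$.

(i) For each $h>0$ there is a local sequence with $\delta_n=h/\sqrt n$ along which every test of asymptotic level $\gamma$ at $P$ has upper limiting power at most $\Phi(h\sqrt J-z_\gamma)$.

(ii) Consider the test which rejects when $T_0>z_\gamma\hat J^{1/2}$. Its limiting rejection probability is at most $\gamma$ along every local sequence with drift $h\le0$, and at least $\Phi(h\sqrt J-z_\gamma)$ along every local sequence with drift $h>0$.
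\end{theorem}

\begin{proof}
The function $s=hS_0$ satisfies the conditions of Lemma \ref{scores}(ii), and $E(s^2)=h^2J$. Part (i) follows from (\ref{lan}) and the Neyman--Pearson lemma. By Lemma \ref{feasible} and (\ref{slopes}), along any local sequence $T_0/\hat J^{1/2}$ converges in distribution to $N(hK/\sqrt J,1)$, with $K\ge J$. This gives (ii).
\end{proof}

By (\ref{slopes}), the Wald test based on an efficient estimator has limiting power $\Phi(h\sqrt I-z_\gamma)$ along every sequence with drift $h$. It thus needs $J/I$ times as many subjects to guarantee the same power.

\subsection{Improving on an efficient estimator}
We measure the risk of an estimator $\hat\delta$ along a local sequence by
\[
\lim_{M\to\infty}\limsup_{n\to\infty}E_{P_n}\min\{nI(\hat\delta-\delta_n)^2,M\}.
\]
The risk \emph{at} $P$ is that along the constant sequence. An efficient estimator has risk 1 along every local sequence. We call an estimator \emph{safe} if its risk is at most 1 along every local sequence.

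In a regular model, superefficiency for a scalar parameter must be paid for at nearby distributions \cite{Haj,BL}. On the other hand, a restriction which links two normal means may allow one to improve the estimate of one of them \cite{vE}. Here (\ref{slopes}) supplies such a restriction, although $\delta$ itself is unrestricted.

Let $N$ be standard normal. For $\omega>0$ define
\[
L=\frac{2E(e^{-|N|/\omega})}{E(e^{2|N|/\omega})},\qquad
x_0=\omega\sqrt{(L-1)_+},\qquad
\psi_\omega(x)=\min(1,L)\,e^{-(|x|-x_0)_+/\omega}.
\]
Given an estimator $\tilde\delta$ which is efficient at $P$, let
\begin{equation}\label{shrink}
\hat\delta=[1-\psi_{\hat\omega}(W)]\,\tilde\delta,\qquad
W=\frac{T_0-T_\infty}{(\hat J-\hat I)^{1/2}},\qquad
\hat\omega=(\hat J/\hat I-1)^{1/2}.
\end{equation}
We set $\hat\delta=\tilde\delta$ instead if $\hat J=\hat I$ or if $|\tilde\delta|>n^{-1/4}$. The second convention has no effect on the local risk. It ensures that a consistent $\tilde\delta$ is left unchanged, with probability tending to one, when $\delta\ne0$.

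\begin{theorem}\label{estim}
Let $P$ be as in Theorem \ref{power} and let $\rho=J/I$.

(i) If $\rho=1$, every safe estimator is efficient at $P$, and so has risk 1 along every local sequence.

(ii) If $\rho>1$, estimator (\ref{shrink}) has risk strictly less than 1 along every local sequence.

(iii) The infimum of the risk at $P$ over safe estimators is $\exp\{-(1+o(1))\rho/2\}$ as $\rho\to\infty$, uniformly in $P$. Estimator (\ref{shrink}) attains this exponent.
\end{theorem}

\begin{proof}
(i) If $\rho=1$ then $S_0=S_\infty$. For every real $h$, the function $hS_\infty$ is therefore the score of a local sequence with drift $h$. Put $\eta=h\sqrt I$. For a safe estimator, the pair
\[
\big(\sqrt{nI}\,\hat\delta,\ (nI)^{-1/2}\textstyle\sum_iS_{\infty,i}\big)
\]
is tight under $P$. Let $(B,N)$ be a limit in distribution along a subsequence. By (\ref{lan}) and Le Cam's third lemma, the limit under drift $h$ has $N\sim N(\eta,1)$ and the same conditional distribution of $B$ given $N$. So $B$ is a randomized estimator of a normal mean, with mean squared error at most 1 for all $\eta$. Unless $B=N$ almost surely, $(B+N)/2$ has mean squared error below 1 for all $\eta$. This contradicts the admissibility of $N$ under squared error \cite{Bl}. Hence the two members of the pair differ by $o_p(1)$.

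(ii) Let $\omega=\sqrt{\rho-1}$. The function $S_0-S_\infty$ has variance $J-I$ and is uncorrelated with $S_\infty$. Along any local sequence, $\sqrt{nI}\,\tilde\delta$ and $W$ therefore converge jointly to independent normal variables with unit variances and means
\[
\eta=h\sqrt I,\qquad \nu=h(K-I)/\sqrt{J-I}.
\]
Since $K\ge J$, we have $|\eta|\le|\nu|/\omega$. Writing $\Psi=\psi_\omega(\nu+N)$, the risk of (\ref{shrink}) is
\[
1-2E(\Psi)+(1+\eta^2)E(\Psi^2).
\]
Now $(1+x^2/\omega^2)\psi_\omega(x)\le L$ for all $x$. This is immediate for $|x|\le x_0$. For larger $|x|$ the left side is non-increasing, because the derivative of $\log(1+x^2/\omega^2)$ is at most $1/\omega$. Moreover, $\log\psi_\omega$ is Lipschitz with constant $1/\omega$. It follows that
\[
(1+\eta^2)E(\Psi^2)<L\,\psi_\omega(\nu)E(e^{2|N|/\omega})
=2\psi_\omega(\nu)E(e^{-|N|/\omega})\le2E(\Psi).
\]
The first inequality is strict because $\Psi$ is bounded and $e^{|N|/\omega}$ is not.

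(iii) As $\rho\to\infty$ we have $L\to2$, so that $\psi_\omega=1$ on $[-x_0,x_0]$ and $x_0^2/\rho\to1$. The risk of (\ref{shrink}) at $P$ is then at most $\Pr(|N|>x_0)\le e^{-x_0^2/2}$.

For the lower bound, take any safe estimator and fix $\epsilon>0$. Consider the event $\sqrt{nI}\,\hat\delta>\epsilon$, and let $\gamma$ be the upper limit of its probability under $P$. The risk at $P$ is at least $\epsilon^2\gamma$. Now take the sequence of Theorem \ref{power}(i) with $h\sqrt I=1+2\epsilon$. By safety and Markov's inequality, the event has lower limiting probability at least $1-(1+\epsilon)^{-2}$ along this sequence. Theorem \ref{power}(i) gives
\[
\gamma\ge\Phi\Big(\Phi^{-1}[1-(1+\epsilon)^{-2}]-(1+2\epsilon)\sqrt\rho\Big).
\]
The logarithm of the right side is asymptotic to $-(1+2\epsilon)^2\rho/2$. Since $\epsilon$ is arbitrary and both bounds depend on $P$ only through $\rho$, the result follows.
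\end{proof}

\section{The cost of missing responses}
Suppose now that $Y_2$ is recorded only when an indicator $R_2$ equals 1, whereas the other observable variables are always recorded. Following \cite{B07}, we assume:
\begin{itemize}
\item[A4:] $R_2\ind(Y_1,Z,Y_2)\mid(U,V,C,X)$.
\end{itemize}
This mechanism leaves the conditional logistic likelihood of the treatment arm valid. However, the compliers who respond need no longer have the same latent distribution in the two arms, and the gain of Section 4 came from that equality.

A \emph{$\kappa$-sequence} is a local sequence for the complete data, together with mechanisms satisfying A4 and
\[
\Pr(R_2=0|v,z)\le\kappa/\sqrt n\quad\mbox{for all $v$ and $z$}.
\]
We adapt the two-step statistic as follows. Take $n_1=o(\sqrt n)$, and use only complete pairs in the first step and in $\hat\alpha$. For a subject with $R_2=0$, set $\hat\varphi_4=\hat\varphi_5=0$, and in $\hat\varphi_1$ and $\hat\varphi_2$ replace $D_{jk}$ by $\hat b\hat g_{jk}/4$. Call the result $T_t^*$. With $w=\Sigma^{-1}\mu_t$, let
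\[
\Gamma=\frac\kappa2E\big(b\,|w_2-w_1|\big),
\]
and let $\hat\Gamma$ be the corresponding first-step average.

\begin{theorem}\label{missing}
Let $P$ be as in Theorem \ref{power}, let $h>0$ and $\kappa>0$, and put $t=\kappa/h$.

(i) There are two $\kappa$-sequences, with $\delta_n=0$ and $\delta_n=h/\sqrt n$, such that every test of asymptotic level $\gamma$ along the first has upper limiting power at most $\Phi(h\sqrt{J_t}-z_\gamma)$ along the second.

(ii) The test which rejects when $T_t^*>\hat\Gamma+z_\gamma\hat J_t^{1/2}$ has asymptotic level $\gamma$ along every $\kappa$-sequence with non-positive drift. Its lower limiting power is at least $\Phi(h\sqrt{J_t}-z_\gamma)$ along every $\kappa$-sequence with drift at least $h$.
\end{theorem}

The proof is in Appendix A3. Recall that $J_t=I$ beyond a finite value of $t$. Thus a vanishing fraction of missing responses can divide the guaranteed information by $J/I$. The bound in (i) remains valid if more responses, or also the first responses, are allowed to be missing, since the class of distributions only grows.

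\section{An example}
Suppose that there are no covariates and that $a_c=(1-c,c)'$. The last two components of $\mu$ are then free. Minimizing over them leaves the quadratic form associated with the inverse covariance matrix of $(\varphi_1,\varphi_2,\varphi_3)$. Since the third component of $\mu$ is zero, we may add multiples of $\varphi_3$ to $\varphi_1$ and $\varphi_2$, and so replace them by
\[
\tilde\varphi_1=\frac{\zeta(1-Y_1)}{g_{01}}\Big(Y_2-\frac{f_{01}}{f_{0+}}\Big),\qquad
\tilde\varphi_2=\frac{\zeta Y_1}{g_{10}}\Big(Y_2-\frac{f_{11}}{f_{1+}}\Big).
\]
These are uncorrelated with each other and with $\varphi_3$. Their variances are $1/A_0$ and $1/A_1$, where
\[
A_0=\xi(1-\xi)g_{01}^2\Big(\frac1{f_{00}}+\frac1{f_{01}}\Big),\qquad
A_1=\xi(1-\xi)g_{10}^2\Big(\frac1{f_{10}}+\frac1{f_{11}}\Big).
\]
The criterion in (\ref{Jt}) becomes $A_0(1-m)^2+A_1m^2$. If $d$ is the distance of $A_0/(A_0+A_1)$ from $[q_0,q_1]$, we obtain
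\begin{equation}\label{closed}
I=\frac{A_0A_1}{A_0+A_1},\qquad J_t=I+(A_0+A_1)(d-tb)_+^2 .
\end{equation}
The optimal test is an intention-to-treat comparison stratified by $Y_1$, with weights which depend on the table of the compliers.

Now let compliers and never-takers be alike, so that $g=\pi f$ with $0<\pi<1$. Let $\Pr(Y_1=1)=p\le1/2$ and $q_0=1-q_1=q<1/2$. By Lemma \ref{tables}(ii), this distribution belongs to the model, with $\beta=0$ and $C$ independent of $U$. It therefore satisfies the working assumptions of the corrected estimator of \cite{B07}. With $\sigma=\xi(1-\xi)\pi^2q/(1-q)$, we have $A_0=\sigma(1-p)$ and $A_1=\sigma p$, so that
\[
I=\sigma p(1-p),\qquad \frac JI=1+\frac{(q-p)_+^2}{p(1-p)} .
\]
The ratio is unbounded as the baseline response becomes rare.

We compare two further tests, through the number which replaces $J$ in their guaranteed power. The corrected estimator equals $[(1-\hat\pi)\hat\alpha_1+\hat\pi\hat\alpha_2-\hat\ell]/\hat\pi$, where $\hat\ell$ is the log-ratio of the discordant counts in the control arm. Here its influence function is $\varphi_1+\varphi_2$, and its Wald test has information $(1-q)I$. The Mantel--Haenszel test stratified by $Y_1$ is based on $g_{01}\tilde\varphi_1+g_{10}\tilde\varphi_2$. By Lemma \ref{scores} its least favourable case is $m=1-q$, with information $\sigma(p+q-2pq)^2$. Table 1 evaluates these formulas.

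\begin{table}[ht]\centering
\begin{tabular}{ccccc}\hline\hline
$p$ & $q$ & corrected conditional & efficient Wald & Mantel--Haenszel\\\hline
0.30 & 0.20 & 0.800 & 1.000 & 0.688\\
0.10 & 0.10 & 0.900 & 1.000 & 0.360\\
0.10 & 0.30 & 0.485 & 0.692 & 0.889\\
0.10 & 0.45 & 0.233 & 0.424 & 0.996\\
0.02 & 0.15 & 0.456 & 0.537 & 0.737\\
0.02 & 0.45 & 0.053 & 0.096 & 0.999\\\hline\hline
\end{tabular}
\caption{\em Guaranteed information of three tests, as a fraction of the optimum $J$.}
\end{table}

The Mantel--Haenszel test is nearly optimal in the cases with little heterogeneity ($q=0.45$), but its relative efficiency tends to zero when $p=q\to0$. So each of the three tests can be arbitrarily inefficient.

By (\ref{closed}), missing responses remove the gain when $\kappa/h\ge d/b$. For $p=0.10$, $q=0.30$ and $\pi=0.55$, we have $J/I=1.44$ and $d/b=0.0264$. In the local approximation, against $\delta=0.5$, this gain disappears when about 1.3\% of the second responses may be missing.

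\section{Discussion}
Near a null effect, the corrected conditional logistic method can be improved beyond the semiparametric efficiency bound whenever $J>I$. The number $J$ marks where the improvement ends. The gain requires no parametric model for the latent variable. It comes from the equality of its distribution in the two arms, which also explains its sensitivity to missing responses.

The results are local and asymptotic, and we make no claim about small samples, where the sample splitting of Section 4.1 may be costly. The improved estimator is not regular, so it should not be combined with a Wald interval. We have not treated unknown assignment probabilities, effects which vary with the covariates, or non-compliance in both arms. Lemma \ref{tables} concerns only the compliers at a given covariate value, and so it remains available in these cases.

\section*{Appendix}
\subsection*{A1: Proof of Lemma \ref{scores}}
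A subscript $n$ refers to $P_n$, whereas $\varphi$ is always built from $P$. Let $m_n\in[q_{0n},q_{1n}]$ be given by Lemma \ref{tables}(i), and let
\[
e_n=\frac{1-e^{-\delta_n}}{1-m_n+m_ne^{-\delta_n}}=\delta_n+O(\delta_n^2).
\]
The never-takers cancel in comparisons between the arms. Hence (\ref{segment}) gives
\begin{equation}\label{means}
E_n(\varphi_1|v)=\frac{g_{01,n}}{g_{01}}(1-m_n)e_n,\qquad
E_n(\varphi_2|v)=\frac{g_{10,n}}{g_{10}}m_ne_n,\qquad
E_n(\varphi_3|v)=0 .
\end{equation}
Moreover,
\[
E_n(\varphi_4|v)=\frac{r_{10,n}}{r_{10}}\big(e^{a_0'(\alpha_n-\alpha)}-1\big),\qquad
E_n(\varphi_5|v)=\frac{g_{10,n}}{g_{10}}\big(e^{a_1'(\alpha_n-\alpha)}-1\big).
\]

(i) A local sequence converges to $P$ in total variation. So $g_n$, $r_n$, $q_{0n}$ and $q_{1n}$ converge to $g$, $r$, $q_0$ and $q_1$ in $L_1(P)$. The vector $\sqrt nE_n(\varphi|V)$ is thus uniformly bounded, and its difference from $\mu(h,m_n,\theta)$ tends to zero in $L_1(P)$. For bounded $\chi(V)$, the definition of the score and the Cauchy--Schwarz inequality give $\sqrt nE_n(\chi\varphi)\to E(\chi s\varphi)$. Therefore
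\[
E[\chi\,\mu(h,m_n,\theta)]\to E[\chi\,E(s\varphi|V)].
\]
If $h=0$, this is (\ref{cone}). Otherwise, $m_n$ converges weakly to $m=E(s\varphi_2|V)/h$ and $E(s\varphi|V)=\mu(h,m,\theta)$. Taking $\chi\ge0$ shows that $q_0\le m\le q_1$ almost surely.

(ii) Put $\epsilon=n^{-1/2}$, $\alpha_n=\alpha+\epsilon\theta$ and $\delta_n=\epsilon h$. All remainders below are uniform in $v$. Multiply the eight probabilities of the treatment arm by $1+\epsilon s$, which preserves their sum. By the last two components of (\ref{cone}), the ratios of the discordant cells become $e^{a_c'\alpha_n}+O(\epsilon^2)$. Move mass $O(\epsilon^2)$ between the discordant cells of each table to make these ratios exact, and call the results $r_n$ and $g_n$.

By R, for large $n$ both tables are positive, with log-odds ratios bounded away from zero. Let $m_n$ be the point of $[q_{0n}+\epsilon,q_{1n}-\epsilon]$ nearest to $m$, so that $m_n=m+O(\epsilon)$. Apply Lemma \ref{tables}(ii) to $(g_n,m_n,\delta_n)$. Apply it also to $r_n$, with effect zero and the midpoint of the corresponding interval. The two measures have total mass one and depend measurably on $v$. They define a distribution of $(\lambda,C)$ given $V$, and hence a member $P_n$ of the model with $U=\lambda$.

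By (\ref{means}) and (\ref{cone}), the conditional means of $\varphi_1,\varphi_2,\varphi_3$ under $P_n$ and under $(1+\epsilon s)\,dP$ differ by $O(\epsilon^2)$. So do the probabilities of the treatment arm. Together these determine the probabilities $f_{01}$, $f_{10}$ and $f_{1+}$ of the control arm, and hence its whole table, by affine equations with bounded coefficients. Thus $dP_n/dP=1+\epsilon s+O(\epsilon^2)$. \qed

\subsection*{A2: Proof of Lemma \ref{feasible}}
We need estimates of $g$ and $r$ whose $L_1(P)$ errors tend to zero in probability, and which stay above a positive constant with probability tending to one. Without covariates, relative frequencies suffice. In general, divide $\mathbb R^l$ into cubes of side $n_1^{-1/(4l)}$. In a cube containing at least $\sqrt{n_1}$ subjects of the treatment arm, use their relative frequencies. Elsewhere use $1/8$.

There are at most $\sqrt{n_1}$ cubes of the first kind. By Hoeffding's inequality, their frequencies are uniformly within $o_p(1)$ of the averages of the true tables over the cubes, given $Z=1$. This yields the lower bound. These averages converge to the true tables in $L_1(P)$, as one sees by approximating the tables with continuous functions of compact support. Finally, a bounded region meets $O(n_1^{1/4})$ cubes. Those of probability below $n_1^{-1/3}$ have total probability $o(1)$, and by Chebyshev's inequality the others are all of the first kind with probability tending to one. This yields consistency.

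After minimization over $m$, the empirical criterion of the first step is convex in $\theta$. At each $\theta$ it converges in probability to the population criterion, by bounded convergence and Chebyshev's inequality given the first $n_1$ subjects. Pointwise convergence of convex functions is uniform on compact sets, and the minimizers converge when the limit has a unique minimizer \cite[Theorem 2.7]{NM}. So $\hat\theta_t$ and $\hat J_t$ are consistent. Consequently $\hat w$ is bounded with probability tending to one, and its $L_2(P)$ distance from $w=\Sigma^{-1}\mu_t$ is $o_p(1)$.

First compute $T_t$ with the true $\alpha$. Under $P$, the vector $\hat\varphi_i$ then has mean zero given $V_i$ and the first step, whatever the estimated tables are. The difference between $T_t$ and $n^{-1/2}\sum_{i>2n_1}S_{t,i}$ therefore has conditional mean zero and conditional variance $o_p(1)$. The first $2n_1$ terms of the full sum contribute $o_p(1)$.

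Next replace $\alpha$ by $\alpha+\theta/\sqrt n$. By Taylor expansion, uniformly over bounded $\theta$, the statistic changes by
\[
-\theta'E(w_4a_0+w_5a_1)+o_p(1).
\]
The expectation is zero by the first equation in (\ref{foc}). It remains to note that $\hat\alpha$ is $\sqrt n$-consistent. It is the maximum likelihood estimator in the logistic regression of $Y_2$ on $a_X(V)$ among the discordant pairs of the treatment arm. This regression is correctly specified, and its information is non-singular by R. \qed

\subsection*{A3: Proof of Theorem \ref{missing}}
Let $\tau=a_1'\alpha$. The integrand defining $Q_{10}$ tends to zero as $|\lambda|\to\infty$, and has maximum $(1+e^{\tau/2})^{-2}=g_{10}b/2$ at $\lambda=-\tau/2$. Thus, for any measure $H$ of total mass $|H|$,
\begin{equation}\label{range}
0\le\frac{Q_{01}(H,\tau)}{g_{01}}=\frac{Q_{10}(H,\tau)}{g_{10}}\le\frac b2|H| .
\end{equation}

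(i) Let $\bar m$ be the point of $[q_0,q_1]$ nearest to $m_t$, and let $y=h(m_t-\bar m)$, so that $|y|\le\kappa b$. Consider the point mass at $-\tau/2$, and the distribution on $\{-n,n\}$ which gives the same probability to $Y_1=1$. Mixtures of these two cover the whole range in (\ref{range}) in the limit. We can therefore choose two mixtures $H_n$ and $H_n'$, with weights depending measurably on $v$ but not on $n$, such that
\[
\kappa\,[Q(H_n,\tau)-Q(H_n',\tau)]\to\Delta,\qquad
\frac{\Delta_{01}}{g_{01}}=\frac{\Delta_{10}}{g_{10}}=-\frac y2 .
\]
Each of the two tables converges uniformly in $v$, and $\Delta$ has zero row totals.

Let $s^\dagger$ equal $\Delta_{jk}/g_{jk}$ on the cells of the treated compliers, zero on the other cells of the treatment arm, and $-\Delta_{jk}/f_{jk}$ on the cells of the control arm. Then $E(s^\dagger|V,Z)=0$ and $E(s^\dagger\varphi|V)=(-y,y,0,0,0)'$. The bounded function $s=hS_t-s^\dagger$ therefore satisfies
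\[
E(s\varphi|V)=\mu(h,\bar m,h\theta_t).
\]
Let $P_n$ be the sequence given for this $s$ by Lemma \ref{scores}(ii).

Put $\epsilon=\kappa/\sqrt n$. The null sequence has the parameters of $P$. Given $V$, a subject is
\begin{itemize}
\item with probability $1-2\epsilon$, drawn as under $P$, and always responds;
\item with probability $\epsilon$, a complier with $\lambda\sim H_n'$ who responds only if treated;
\item with probability $\epsilon$, a complier with $\lambda\sim H_n$ who responds only if untreated.
\end{itemize}
For the alternative, use $P_n$ and its parameters in place of $P$, and interchange $H_n$ and $H_n'$. Including the three-valued type in $U$ shows that A1--A4 hold. In both cases $\sqrt n$ times the difference between the complete-data density with respect to $P$ and 1 converges uniformly to a bounded function. So both are $\kappa$-sequences.

The cells with $R_2=0$ have exactly the same probabilities under the two sequences. On the other cells, the likelihood ratio of one observation is, uniformly,
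\[
1+\frac{s+s^\dagger+o(1)}{\sqrt n}=1+\frac{hS_t+o(1)}{\sqrt n}.
\]
Under the null sequence the sample log-likelihood ratio thus converges in distribution to $N(-h^2J_t/2,\,h^2J_t)$. The Neyman--Pearson lemma gives the bound.

(ii) Consider any $\kappa$-sequence, with drift $h'$. With probability tending to one, no response is missing in the first step. Deleting $O_p(\sqrt n)$ subjects changes the conditional logistic score and information matrix by $O_p(\sqrt n)$, so $\hat\alpha$ remains $\sqrt n$-consistent. Let $T_t$ be the complete-data statistic computed with this $\hat\alpha$. By the uniform expansion in Appendix A2 and contiguity, it converges in distribution to $N(h'K,J_t)$. Here
\[
K=\langle\mu(1,m,0),\mu_t\rangle
\]
for some $m$ with values in $[q_0,q_1]$, by Lemma \ref{scores}(i) and (\ref{foc}). The function $m-tb\,{\rm sign}(w_2-w_1)$ is feasible in (\ref{Jt}). Applying (\ref{foc}) to it gives
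\begin{equation}\label{margin}
hK\ge hJ_t+2\Gamma .
\end{equation}

The difference $T_t^*-T_t$ equals $n^{-1/2}\sum_{i>2n_1}(1-R_{2i})\hat\Lambda_i$, where $\hat\Lambda$ is the estimated version of
\[
\Lambda=\zeta\Big[w_1\Big(\frac b4-\frac{D_{01}}{g_{01}}\Big)-w_2\Big(\frac b4-\frac{D_{10}}{g_{10}}\Big)\Big]-w_4\varphi_4-w_5\varphi_5 .
\]
Replacing $\hat\alpha$ by $\alpha$ changes this difference by $O_p(n^{-1/2})$. Replacing the first-step estimates by their limits changes it by $o_p(1)$, because they are consistent in $L_1$ and $\Pr(R_2=0|v)\le\kappa/\sqrt n$. The resulting sum has variance $O(n^{-1/2})$. Hence
\[
T_t^*-T_t=\sqrt n\,E_n[(1-R_2)\Lambda]+o_p(1).
\]

By A4, given $v$, the non-respondents of each compliance class and arm have a table of the form $Q(H,\cdot)$ with $|H|\le\kappa/\sqrt n$. Evaluating these tables at $(\alpha,0)$ instead of $(\alpha_n,\delta_n)$ changes them by $O(1/n)$. After this change the terms in $\varphi_4$ and $\varphi_5$ contribute zero. The never-takers have the same measure in both arms, since $X=0$ for them, so their contributions cancel. If $H_z$ is the measure of the non-responding compliers in arm $z$, what remains of the conditional mean is
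\[
(w_1-w_2)\sum_{z=0}^1(2z-1)\Big[\frac b4|H_z|-\frac{Q_{10}(H_z,\tau)}{g_{10}}\Big].
\]
By (\ref{range}), its absolute value is at most $\kappa b|w_1-w_2|/(2\sqrt n)$. So $|T_t^*-T_t|\le\Gamma+o_p(1)$. Since $\hat\Gamma$ is consistent,
\[
T_t-2\Gamma+o_p(1)\le T_t^*-\hat\Gamma\le T_t+o_p(1).
\]
For $h'\le0$, the right inequality gives the level, as $K>0$. For $h'\ge h$, the left inequality and (\ref{margin}) give the power. \qed

\end{document}
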